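\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The minimax rate for estimating entropy-regularized optimal transport maps with a strongly log-concave target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the entropy-regularized optimal transport (EOT) map, for the squared-Euclidean cost, from a subGaussian source to a strongly log-concave target on $\R^d$. Werenski, Murphy and Aeron bounded the expected squared $L^2$-error of an in-sample estimator in this setting by $O(n^{-1/3})$. We prove that for $d\ge2$ the same estimator, run on a single batch, has error $O((\log n)^{(d-1)/2}/n)$. This is the exact minimax rate once the regularization parameter $\varepsilon$ is below a threshold independent of $n$: the logarithmic factor is necessary even if the target is a known Gaussian. The constants in our upper and lower bounds scale as $\varepsilon^{-d/2-4}$ and $\varepsilon^{-(d-1)/2}$. If the source is also strongly log-concave the logarithm disappears, which gives the conjectured rate $n^{-1}$ for Gaussian measures. The proof bounds the error by a truncated $\chi^2$-information of the optimal coupling, without losing any factor that grows with $n$, and then estimates this information using convex geometry.
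\end{abstract}

\section{Introduction}

Adding an entropy penalty to the optimal transport problem makes it fast to solve \cite{Cut13} and removes the dimension from the rate at which its value can be estimated \cite{Gen19,MN19}. The resulting problem, entropy-regularized optimal transport (EOT), comes with a map $T_\varepsilon$ that sends a source point to its conditional mean under the optimal coupling \cite{PN21}. This paper is about estimating $T_\varepsilon$ from $n$ samples of each measure. Rates for maps refer throughout to the expected squared $L^2$-error.

When both measures have compact support, Rigollet and Stromme \cite{RS25} obtain the rate $n^{-1}$ with a constant exponential in $1/\varepsilon$. Stromme \cite{Str23b} obtains $n^{-1/2}$ with a polynomial constant, and $n^{-1}$ when one measure is a regular measure on a compact manifold. Polynomial constants for the dual potentials are given in \cite{GNS26}, for densities bounded above and below on bounded convex sets, and in \cite{Bel26}, under stability hypotheses. Minimax rates for the cost and for the density of the coupling appear in \cite{LOW26}. Less is known about maps when the supports are unbounded. For a subGaussian source, the rate $n^{-1/2}$ holds if the target has compact support \cite{MWMA23}, and $n^{-1}$ holds if it has finite support \cite{GM26}.

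The closest work is that of Werenski, Murphy and Aeron \cite{WMA23}, in which both supports may be unbounded. For a subGaussian source and a strongly log-concave target, their Theorem~7 bounds the error of the in-sample estimator of \cite{Str23a} by a multiple of
\[
\big(1+\varepsilon^{-\lceil 5d/4\rceil-3}\big)\,n^{-1/3}.
\]
To our knowledge this is still the best stated rate for that class; see also \cite[Table~1]{GM26}. They conjecture the rate $n^{-1}$ for Gaussian measures and ask in which other settings it holds. We determine the rate over the whole class covered by their theorem.

\subsection{Main Contributions}
\begin{enumerate}
\item Theorem~\ref{thm:upper} shows that, under the hypotheses of \cite[Theorem~7]{WMA23} and for $d\ge 2$, the in-sample estimator has error at most a multiple of
\[
\big(1+\varepsilon^{-d/2-4}\big)\,\frac{(\log n)^{(d-1)/2}}{n}.
\]
For $d=1$ the logarithmic factor is $\log\log n$. The exponents of both $n$ and $\varepsilon$ improve in every dimension.

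\item Theorem~\ref{thm:lower} gives a minimax lower bound of order $\varepsilon^{-(d-1)/2}(\log n)^{(d-1)/2}/n$ for $d\ge2$ and small $\varepsilon$. Thus the dependence on $n$ is exact, including the power of the logarithm, and the exponent of $1/\varepsilon$ is within $9/2$ of the best possible.

\item Theorem~\ref{thm:param} gives the rate $n^{-1}$, with a constant polynomial in $1/\varepsilon$, when both measures are strongly log-concave. This proves the Gaussian conjecture \cite[Conjecture~3]{WMA23} for nondegenerate Gaussians and a bounded number of batches. It also proves the variance conjecture \cite[Conjecture~1]{WMA23} for all strongly log-concave pairs.
\end{enumerate}

\section{Setting, Notation, and Preliminaries}\label{sec:setup}

We write $\mu(f)=\int f\,d\mu$, $|x|$ for the Euclidean norm, and $|K|$ for the volume of a set. The letter $C$, and the constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d$.

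\begin{definition}
A probability measure $\mu$ on $\R^d$ is \emph{$\sigma^2$-norm-subGaussian} if $\mu(e^{|x|^2/(2d\sigma^2)})\le2$. A probability measure $\nu$ is \emph{$c$-strongly log-concave} if it has a density $e^{-W}$, where $W:\R^d\to(-\infty,\infty]$ is lower semicontinuous and $W-\frac c2|\cdot|^2$ is convex.
\end{definition}

Throughout, the source $\mu$ is $\sigma^2$-norm-subGaussian and the target $\nu$ is $c$-strongly log-concave. The source may be singular, and $W$ need not be smooth. The parameters enter through
\begin{equation}\label{eq:kappa}
\kappa=\max\Big\{3,\ \frac{\sqrt{2d}\,\sigma}{\varepsilon\sqrt c}\Big\},\qquad \lambda=\kappa\sqrt{\log\kappa}.
\end{equation}

\subsection{Entropy-Regularized Optimal Transport}

The EOT coupling $\pi_\varepsilon$ minimizes $\pi(\frac12|x-y|^2)+\varepsilon\,\mathsf{KL}(\pi\|\mu\otimes\nu)$ over the couplings $\pi$ of $\mu$ and $\nu$. It is the unique coupling whose density with respect to $\mu\otimes\nu$ has the form
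\begin{equation}\label{eq:gibbs}
p(x,y)=\exp\big(\ip xy/\varepsilon-\varphi(x)-\psi(y)\big)
\end{equation}
with $\varphi\in L^1(\mu)$ and $\psi\in L^1(\nu)$ \cite[Theorem~4.2]{Nut21}. For subGaussian marginals, the potentials can be chosen so that
\[
\pi^x=p(x,\cdot)\,\nu\qquad\text{and}\qquad\pi_y=p(\cdot,y)\,\mu
\]
are probability measures for all $x,y\in\R^d$ \cite{MN19}. Then $\varphi$ and $\psi$ are everywhere finite log-Laplace transforms, so they are smooth and convex. The \emph{EOT map} is $T_\varepsilon(x)=\int y\,d\pi^x(y)$.

\subsection{The In-Sample Estimator}

Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent, with $n\ge3$ and empirical measures $\mu_n,\nu_n$. Let $p_n$ be the density \eqref{eq:gibbs} for the pair $(\mu_n,\nu_n)$. The matrix $P_{ij}=p_n(X_i,Y_j)/n$ is doubly stochastic, and we put $T_n(X_i)=\sum_jP_{ij}Y_j$. The \emph{in-sample estimator} $T_n^{(1)}(x)$ of \cite{Str23a} is the value of $T_n$ at $x$ after $X_1$ has been replaced by $x$. By exchangeability its risk is
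\begin{equation}\label{eq:risk}
\E\|T_n^{(1)}-T_\varepsilon\|_{L^2(\mu)}^2=\E\,\frac1n\sum_{i=1}^n|T_n(X_i)-T_\varepsilon(X_i)|^2 .
\end{equation}
The estimator $\hat T_n$ studied in \cite{WMA23} averages $T_m^{(1)}$ over $k$ disjoint batches of size $m=n/k$. We take $k=1$ and return to batching in Section~\ref{sec:param}.

\subsection{A Normalization}

Let $y_0$ minimize $W$. The substitution $x'=x/(\varepsilon\sqrt c)$, $y'=\sqrt c\,(y-y_0)$ preserves the form \eqref{eq:gibbs}, with $\varepsilon$ replaced by $1$, and multiplies squared errors by $c$. In all lemmas, propositions and proofs we therefore assume
\[
\varepsilon=c=1,\qquad \mu(e^{|x|^2/\kappa^2})\le2,\qquad d\nu=\Omega^{-1}e^{-V}dy,\qquad V(0)=\min V=0,
\]
and write $T=T_\varepsilon$. Now $\nabla\psi(y)$ and $\nabla^2\psi(y)$ are the mean and covariance of $\pi_y$. We have $V(y)\ge|y|^2/2$, and $V(sy)\le sV(y)$ for $0<s\le1$. Hence the convex bodies $K_t=\{V\le t\}$ satisfy $K_t\subset tK_1$ for $t\ge1$, and
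\begin{equation}\label{eq:V}
\Omega\asymp|K_1|,\qquad \nu(e^{V/2})\le\Omega^{-1}\int e^{-V(y/2)}dy=2^d .
\end{equation}
The same reasoning applies to any $1$-strongly log-concave density $\rho$. If $y_*$ is its mode and $\bar y$ its mean, we get $\int e^{|y-y_*|^2/4}\rho\le 2^d$ and
\begin{equation}\label{eq:slc}
\rho(y)\le\|\rho\|_\infty e^{-|y-y_*|^2/2},\qquad|\bar y-y_*|\lesssim1,\qquad\int e^{|y-\bar y|^2/8}\rho(y)\,dy\lesssim1 .
\end{equation}
Since $\psi$ is convex, every $\pi^x$ is $1$-strongly log-concave, as observed in \cite[Lemma~3]{WMA23}. Finally, we abbreviate $\Q=\mu\otimes\nu$, $\Q_n=\mu_n\otimes\nu_n$ and $\Lambda=\log n$.

\section{Overview of the Analysis}\label{sec:overview}

The argument of \cite{WMA23} treats bias and variance separately, and controls the bias by the $n^{-1/2}$ error of the empirical cost. We instead compare $p_n$ with $p$ on the sample. This follows \cite{RS25,Str23b,GNS26}, where the size of the sampling noise is measured by $\Q(p^2)$. We need a weighted and truncated version of that quantity:
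\begin{equation}\label{eq:N}
w(x,y)=e^{|y-T(x)|^2/100},\qquad dM=p^2w^2\,d\Q,\qquad N=1+M[V(y)<8\Lambda].
\end{equation}
This section bounds the risk by $N/n$ times a power of $\kappa$. The proofs are in Appendix~\ref{app:overview}.

We begin with two properties of the population coupling.

\begin{lemma}\label{lem:point}
For all $x$ and all $y$ with $V(y)<\infty$,
\[
p(x,y)\lesssim(\kappa+|x|)^de^{2V(y)},\qquad|\nabla\psi(y)|\lesssim\lambda\sqrt{1+V(y)} .
\]
\end{lemma}

\begin{lemma}\label{lem:gap}
There is $\gamma\in(0,\frac12]$ with $\gamma\asymp1/\lambda$ such that for all bounded $u(x)$ and $v(y)$,
\[
2\,\Q\big(uv(p-1)\big)\le(1-\gamma)\big(\mu(u^2)+\nu(v^2)\big).
\]
\end{lemma}

On bounded domains, spectral gaps of this kind were derived from the Pr\'ekopa--Leindler inequality in \cite{Del22,CDV24}. Related stability estimates on unbounded domains are in \cite{CCGT24}. Our proof adapts the classical argument along segments for the Poincar\'e inequality on a convex set.

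Lemma~\ref{lem:gap} cannot be transferred directly to the empirical problem, because the sample is sparse in the tails. We transfer it only for bounded functions, at the price of an additive error. By \eqref{eq:gibbs} we can write
\[
p_n(X_i,Y_j)=p(X_i,Y_j)\,e^{a_i-b_j}.
\]
We treat vectors indexed by a sample as functions on that sample. Let $\bar a,\bar b$ be $a,b$ clipped to $[-1,1]$. Adding a common constant to $a$ and $b$, we arrange that $\mu_n(\bar a)=0$, and we set
\[
\delta=\mu_n(\bar a^2)+\nu_n(\bar b^2).
\]
We also truncate the density. Let
\begin{gather*}
\cG_2=\{y:V(y)<8\Lambda\},\qquad\cG_1=\{x:|x|\le2\kappa\sqrt\Lambda,\ \pi^x[\cG_2]\ge\tfrac12\},\\
q=p\,\one_{\cG_1\times\cG_2}\one\{p\le n^2\},\qquad \cE_0=\{q(X_i,Y_j)=p(X_i,Y_j)\text{ for all }i,j\}.
\end{gather*}
Fix a sufficiently large constant $A=A(d)$. Put $\tau=n^{-1/6}$ if $n\ge\kappa^A$, and $\tau=1/2$ otherwise.

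\begin{lemma}\label{lem:bulk}
We have $\E[\delta\one_{\cE_0}]\lesssim\lambda^2N/n$ and $\PP(\cE_0\cap\{\delta>\tau\})\lesssim\lambda^3N/n$.
\end{lemma}

In particular, at most $n\delta$ of the values $a_i,b_j$ are clipped. Bounding each of them by its worst-case size would cost a factor $\log n$. The next lemma avoids this loss. It says that the mass of any small set of sample points can be sent to the other sample, filling no point beyond one half, at an entropy cost that is typically bounded in $n$.

\begin{lemma}\label{lem:route}
There are a random $n\times n$ row-stochastic matrix $G$ and random integers $k_i\ge1$ with $\E[k_i-1]\lesssim N/n$ such that, on $\cE_0$,
\[
G_{ij}\le\frac1n\,e^{Ck_i\lambda\log\kappa}\,p(X_i,Y_j)\quad\text{for all }i,j,\qquad
\max_j\sum_{i\in I}G_{ij}\le\frac12\quad\text{whenever }|I|\le\tau n .
\]
The same statement holds with the roles of rows and columns exchanged.
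\end{lemma}

The construction moves $y$ toward the mode by a fraction of order $k/\log n$. This changes $\log p$ by $O(k\lambda)$, while in the tails it multiplies the density of available sample points by a factor exponential in $k$.

Together, Lemmas~\ref{lem:bulk} and \ref{lem:route} control the relative entropy
\[
\Delta=\Q_n\big(p_n\log(p_n/p)-p_n+p\big).
\]

\begin{lemma}\label{lem:entropy}
For the event $\cE=\cE_0\cap\{\delta\le\tau\}$ we have $\E[\Delta\one_\cE]\lesssim\lambda^3(\log\kappa)N/n$.
\end{lemma}

Applying the variational inequality for entropy to each row of $P$ then gives the result of this section.

\begin{proposition}\label{prop:reduce}
We have $\E\|T_n^{(1)}-T\|_{L^2(\mu)}^2\lesssim\lambda^3(\log\kappa)\,N/n$.
\end{proposition}

\section{Strongly Log-Concave Target Measures}\label{sec:upper}

It remains to estimate $N$. From the previous section we use only Lemma~\ref{lem:point} to do so. The proofs are in Appendix~\ref{app:upper}.

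The measures $\pi^x$ form an exponential family. The next lemma bounds a weighted version of its Shtarkov integral \cite{Sht87}. It pairs a region in $y$ with a dual region in $x$ of reciprocal volume, an idea familiar from polytope approximation \cite{AFM12}.

\begin{lemma}\label{lem:envelope}
Let $K$ be a convex body and let $\Psi:K\to\R$ be bounded, convex and lower semicontinuous. Let $f_x$ be the probability density on $K$ proportional to $e^{\ip xy-\Psi(y)}$. Suppose $L\ge1$ and $\sup_K\log f_x-\inf_K\log f_x\le L$ for all $x$ in a set $\mathcal B$. Then
\[
\int_K\sup_{x\in\mathcal B}\big(\|f_x\|_\infty f_x(y)\big)\,dy\lesssim\frac{L^d}{|K|}.
\]
\end{lemma}

For $t\ge1$ define
\begin{gather*}
R_t=\lambda\sqrt{2(d+5)t},\qquad D_t=\{(x,y):|x|\le R_t,\ V(y)<t\},\\
U(x,y)=1+|x-\nabla\psi(y)|^2+|y-T(x)|^2 .
\end{gather*}

\begin{lemma}\label{lem:three}
For $t\ge1$ and every measurable $F(x,y)\ge0$,
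\begin{align}
\int_{\{|x|>R_t,\ V<t\}}U\,dM&\lesssim e^{-t},\label{eq:far}\\
\int_{D_t}Fw\,dM&\lesssim(\lambda t)^{d/2}\Big(\frac1{|K_t|}\int_{K_t}\pi_y\big(F(\cdot,y)\big)^2dy\Big)^{1/2},\label{eq:volume}\\
\int_{D_t}V\,dM&\le\int_{D_t}\Big(d+2|\ip y{x-\nabla\psi(y)}|+|y|\,|y-T(x)|\Big)dM.\label{eq:dilate}
\end{align}
\end{lemma}

\subsection{SubGaussian Sources}

With $F=1$, \eqref{eq:far} and \eqref{eq:volume} give $M[V<t]\lesssim(\lambda t)^{d/2}$. Inequality \eqref{eq:dilate} lowers the growth in $t$ from that of the volume of a ball of radius $\sqrt t$ to that of its surface area.

\begin{proposition}\label{prop:count}
For $t\ge1$ we have $M[V<t]\lesssim\lambda^{(d+1)/2}t^{(d-1)/2}$ if $d\ge2$, and $M[V<t]\lesssim\lambda(1+\log t)$ if $d=1$.
\end{proposition}

\begin{theorem}\label{thm:upper}
Let $\mu$ be $\sigma^2$-norm-subGaussian, let $\nu$ be $c$-strongly log-concave, and let $\kappa$ be as in \eqref{eq:kappa}. For all $\varepsilon>0$ and $n\ge3$,
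\[
\E\|T_n^{(1)}-T_\varepsilon\|_{L^2(\mu)}^2\lesssim\frac{\kappa^{d/2+4}}{c\,n}\times
\begin{cases}(\log n)^{(d-1)/2},&d\ge2,\\ 1+\log\log n,&d=1.\end{cases}
\]
\end{theorem}

\begin{proof}
Insert Proposition~\ref{prop:count} with $t=8\Lambda$ into Proposition~\ref{prop:reduce}, use $\lambda^{(d+7)/2}\log\kappa\lesssim\kappa^{d/2+4}$, and undo the normalization.
\end{proof}

\subsection{Strongly Log-Concave Sources}\label{sec:param}

If $\mu$ is strongly log-concave, then $x-\nabla\psi(y)$ concentrates under $\pi_y$ uniformly in $y$. In that case \eqref{eq:dilate} forces $M$ to have finite mass.

\begin{proposition}\label{prop:finite}
If $\mu$ is also $\kappa^{-2}$-strongly log-concave, then $M[\R^d\times\R^d]\lesssim\lambda^{d/2}\kappa^d$.
\end{proposition}

\begin{theorem}\label{thm:param}
In the setting of Theorem~\ref{thm:upper}, suppose also that $\mu$ is $\sigma^{-2}$-strongly log-concave. Then for all $d\ge1$, $\varepsilon>0$ and $n\ge3$,
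\[
\E\|T_n^{(1)}-T_\varepsilon\|_{L^2(\mu)}^2\lesssim\frac{\kappa^{3d/2+4}}{c\,n}.
\]
\end{theorem}

\begin{proof}
After normalization, $\mu$ is strongly log-concave with parameter $\varepsilon^2c/\sigma^2\ge\kappa^{-2}$. Combine Propositions~\ref{prop:reduce} and \ref{prop:finite}.
\end{proof}

Every strongly log-concave $\mu$, in particular every nondegenerate Gaussian, satisfies both hypotheses for large $\sigma$. For the estimator with $k$ batches of size $m\ge3$, independence and Theorem~\ref{thm:param} give
\[
\E\|\hat T_n-\E\hat T_n\|_{L^2(\mu)}^2\le\frac1k\,\E\|T_m^{(1)}-T_\varepsilon\|_{L^2(\mu)}^2\lesssim\frac{\kappa^{3d/2+4}}{c\,n}.
\]
This is the bound in \cite[Conjecture~1]{WMA23}. By Jensen's inequality the risk of $\hat T_n$ is at most that of $T_m^{(1)}$, so it is $O(1/n)$ for bounded $k$. This is the bound in \cite[Conjecture~3]{WMA23}.

Some restriction on $k$ is needed for the latter. If $\mu=\nu$ is the standard Gaussian on $\R$, then $T_\varepsilon(x)=\varrho x$ with $\varrho=\sqrt{1+\varepsilon^2/4}-\varepsilon/2$ \cite{Jan20}, whereas $\E\hat T_n(x)\le\E\max_{j\le m}Y_j\le\sqrt{2\log m}$. The risk is thus at least $\E(\varrho X_1-\sqrt{2\log m})_+^2=m^{-1/\varrho^2+o(1)}$. For $m=n^{2/3}$ this is not $O(1/n)$ once $\varrho^2>2/3$.

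\section{A Matching Lower Bound}\label{sec:lower}

For general subGaussian sources, no estimator avoids the logarithm in Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $\nu=\mathcal N(0,c^{-1}I)$. There is $\kappa_0=\kappa_0(d)>3$ such that if $\kappa\ge\kappa_0$ and $n\ge\kappa^d$, then
\[
\inf_{\tilde T}\ \sup_\mu\ \E\|\tilde T-T_\varepsilon\|_{L^2(\mu)}^2\gtrsim\frac{\kappa^{(d-1)/2}}{c\,n}\,(\log n)^{(d-1)/2}.
\]
The supremum is over $\sigma^2$-norm-subGaussian $\mu$. The infimum is over all estimators based on the two samples and on knowledge of $\nu$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The sources used there have most of their mass at the origin, and the rest in small distant clusters. Each cluster is coupled with its own patch of the sphere of radius $\sqrt{\log n}$. There is room for about $(\log n)^{(d-1)/2}$ patches, and each carries about $\kappa^{(d-1)/2}$ unknown weights. Rare distant atoms are also what obstructs parametric rates for Gaussian-smoothed empirical measures \cite{BJPR22}.

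\section{Open Problems and Conclusion}

\paragraph{The exponent of the regularization.} The best power of $\kappa$ in Theorem~\ref{thm:upper} lies between $(d-1)/2$ and $d/2+4$. We have not determined it.

\paragraph{Dimension one.} Theorem~\ref{thm:lower} requires $d\ge2$. We do not know whether the factor $\log\log n$ is needed when $d=1$.

\paragraph{Conclusion.} For subGaussian sources and strongly log-concave targets in dimension $d\ge2$, at any fixed small regularization, the minimax risk is of order $(\log n)^{(d-1)/2}/n$ and the in-sample estimator attains it. Strong log-concavity of the source restores the rate $n^{-1}$. Log-concavity of the target is used throughout, and we make no claim about the arbitrary compactly supported or subGaussian targets that are also treated in \cite{WMA23}.

\appendix

\section{Proofs From Section~\ref{sec:overview}}\label{app:overview}

We first record the effect of the truncation. Define
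\[
r_1(x)=\nu_n(q(x,\cdot)),\qquad r_2(y)=\mu_n(q(\cdot,y)),\qquad\delta_0=\mu_n((r_1-1)^2)+\nu_n((r_2-1)^2).
\]
Then
\begin{equation}\label{eq:trunc}
\Q(q^2w^2)\le N,\qquad\Q(p-q)\lesssim\frac N{n^2},\qquad\PP(\cE_0^c)\lesssim\frac N{n^2},\qquad\E\delta_0\lesssim\frac Nn .
\end{equation}
The first bound follows from the definition of $N$. By \eqref{eq:V} and Markov's inequality, $\nu[\cG_2^c]\lesssim n^{-4}$ and $\mu[\cG_1^c]\le2n^{-4}+2\nu[\cG_2^c]\lesssim n^{-4}$. The part of $\cG_1\times\cG_2$ where $p>n^2$ has measure at most $N/n^2$ under $p\,\Q$, and at most $N/n^4$ under $\Q$. This gives the second bound and, by a union bound, the third. For the last, condition on $X_1$ to get $\E(r_1(X_1)-1)^2\le\Q(q^2)/n+\Q(p-q)$, and argue in the same way for $r_2$.

\subsection{Proof of Lemma~\ref{lem:point}}

\begin{proof}
We have $\nu(|\nabla\psi|)\le\mu(|x|)\le\kappa$, and $\nu[K_1]\gtrsim1$ by \eqref{eq:V}. For large $C$, the set $S=\{z\in K_1:|\nabla\psi(z)|\le C\kappa\}$ therefore has $\nu[S]\gtrsim1$, so $|S|\gtrsim\Omega$.

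Let $s=[(\kappa+|x|)(1+|y|)]^{-1}$, and for $z\in S$ put $y_s=(1-s)y+sz$. Convexity gives $V(y_s)\le V(y)+1$ and
\[
\psi(y_s)\le\psi(y)+s(\psi(z)-\psi(y))\le\psi(y)+s\ip{\nabla\psi(z)}{z-y}.
\]
Hence $\log p(x,y_s)\ge\log p(x,y)-s(|x|+C\kappa)|y-z|$, and the subtracted term is $\lesssim1$. Integrating over the set $(1-s)y+sS$ yields
\[
1\ge\int_{(1-s)y+sS}p(x,\cdot)\,d\nu\gtrsim s^d\,p(x,y)\,e^{-V(y)}.
\]
Since $(1+|y|)^d\lesssim e^{V(y)}$, the first bound follows. By Jensen's inequality and that bound,
\[
e^{|\nabla\psi(y)|^2/(2\kappa^2)}\le\int e^{|x|^2/(2\kappa^2)}p(x,y)\,d\mu(x)\lesssim\kappa^de^{2V(y)} .
\]
Taking logarithms gives the second bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}

\begin{proof}
Let $F(y)=\pi_y(u)$ and $H(y)=\Var_{\pi_y}(u)$. Since $\nabla F(y)=\Cov_{\pi_y}(u,x)$, we have $\ip{\nabla F}{h}^2\le H\,\ip h{\nabla^2\psi\,h}$ for every vector $h$. Take $y$ with $V(y)<\infty$, take $z\in K_1$, and put $y_s=(1-s)y+sz$. By Cauchy--Schwarz and Lemma~\ref{lem:point},
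\[
(F(y)-F(z))^2\le\ip{\nabla\psi(y)-\nabla\psi(z)}{y-z}\int_0^1H(y_s)\,ds\lesssim\lambda(1+V(y))\int_0^1H(y_s)\,ds .
\]
Averaging over $y\sim\nu$ and over $z$ uniform in $K_1$,
\[
\Var_\nu(F)\lesssim\frac\lambda{\Omega|K_1|}\int_0^1\!\int_{K_1}\!\int(1+V(y))e^{-V(y)}H(y_s)\,dy\,dz\,ds .
\]
We split the integral at $s=1/2$ and use $V(y_s)\le(1-s)V(y)+1$.

For $s\le1/2$, put $V_1=(V-1)_+$, so that $V(y)\ge(1+s)V_1(y_s)$. The function $(1+t)e^{-t}$ decreases on $[0,\infty)$. Changing variables from $y$ to $y_s$ costs a factor at most $2^d$. This part of the triple integral is therefore at most
\[
2^d|K_1|\int He^{-V_1}\int_0^{1/2}(1+2V_1)e^{-sV_1}\,ds\,dy\lesssim|K_1|\,\Omega\,\nu(H).
\]

For $s\ge1/2$ we have $1\le e^{1+V(y)/2-V(y_s)}$. Changing variables from $z$ to $y_s$ gives $\int_{K_1}H(y_s)dz\lesssim e^{V(y)/2}\Omega\,\nu(H)$. Also $\int(1+V)e^{-V/2}dy\lesssim|K_1|$, because $K_t\subset tK_1$. So this part satisfies the same bound.

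We conclude that $\Var_\nu(F)\le C\lambda\,\nu(H)=C\lambda(\Var_\mu(u)-\Var_\nu(F))$. Thus $\Var_\nu(F)\le(1-\gamma)^2\mu(u^2)$ for some $\gamma\asymp1/\lambda$. Since $\Q(uv(p-1))=\Cov_\nu(F,v)$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bulk}}

\begin{proof}
\emph{Step 1: a deterministic bound.} Define the nonnegative random variable
\begin{align*}
\Xi=\sup_{u,v\in[-1,1]^n}\Big\{&2\Q_n(uv(q-1))+4\mu_n(|u||r_1-1|)+4\nu_n(|v||r_2-1|)\\
&-(1-\gamma/4)\big(\mu_n(u^2)+\nu_n(v^2)\big)\Big\}.
\end{align*}
The number $\bar a_i-\bar b_j$ lies between $0$ and $a_i-b_j$ and has modulus at most $2$. Hence $(\bar a_i-\bar b_j)(e^{a_i-b_j}-1)\ge\frac13(\bar a_i-\bar b_j)^2$. On $\cE_0$, the marginal constraints on $p_n$ now give
\[
\tfrac13\Q_n\big((\bar a-\bar b)^2q\big)\le\Q_n\big((\bar a-\bar b)(p_n-q)\big)=\mu_n(\bar a(1-r_1))-\nu_n(\bar b(1-r_2)).
\]
Since $\mu_n(\bar a)=0$, we also have
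\[
\Q_n\big((\bar a-\bar b)^2q\big)=\delta+\mu_n(\bar a^2(r_1-1))+\nu_n(\bar b^2(r_2-1))-2\Q_n(\bar a\bar b(q-1)).
\]
These two displays imply $\delta\le\Xi+(1-\gamma/4)\delta$, that is,
\begin{equation}\label{eq:deltaXi}
\delta\le4\,\Xi/\gamma\quad\text{on }\cE_0 .
\end{equation}

\emph{Step 2: the mean of $\Xi$.} For probability measures $\alpha,\beta$ and $\theta_1,\theta_2>0$ let
\[
\Gamma(\alpha,\beta;\theta_1,\theta_2)=\sup_{|u|,|v|\le1}\big\{2(\alpha\otimes\beta)(uv(q-1))-\theta_1\alpha(u^2)-\theta_2\beta(v^2)\big\}.
\]
For empirical measures it makes no difference whether $u,v$ are functions or vectors, since maximizing in either one assigns equal values to equal sample points. Young's inequality gives
\[
\Xi\le\Gamma(\mu_n,\nu_n;1-\gamma/2,1-\gamma/2)+16\,\delta_0/\gamma .
\]
We claim that for fixed $\beta$ and $\eta>0$,
\begin{equation}\label{eq:swap}
\E\,\Gamma(\mu_n,\beta;\theta_1,\theta_2+\eta)\le\Gamma(\mu,\beta;\theta_1,\theta_2)+\frac4{\eta n}(\mu\otimes\beta)((q-1)^2).
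\end{equation}
The proof is an offset Rademacher argument in the style of \cite{LRS15}. Let $H(t)=\sup_{|u|\le1}(2ut-\theta_1u^2)$, which is $2$-Lipschitz, and let $g_v(x)=\beta((q(x,\cdot)-1)v)$. Then $\Gamma(\alpha,\beta;\theta_1,\theta_2)=\sup_v\{\alpha(H\circ g_v)-\theta_2\beta(v^2)\}$. With independent uniform signs $\epsilon_i$, the difference of the two $\Gamma$ terms in \eqref{eq:swap} is at most
\begin{align*}
\E\sup_v\big\{(\mu_n-\mu)(H\circ g_v)-\eta\beta(v^2)\big\}
&\le2\,\E\sup_v\Big\{\frac1n\sum_i\epsilon_iH(g_v(X_i))-\frac\eta2\beta(v^2)\Big\}\\
&\le2\,\E\sup_v\Big\{\frac2n\sum_i\epsilon_ig_v(X_i)-\frac\eta2\beta(v^2)\Big\}\\
&\le\frac4\eta\,\E\Big\|\frac1n\sum_i\epsilon_i(q(X_i,\cdot)-1)\Big\|_{L^2(\beta)}^2 .
\end{align*}
The first inequality is symmetrization, and the third maximizes over all $v\in L^2(\beta)$. The second is the contraction principle with an offset \cite{MZ03}: if $|s_i(v)-s_i(v')|\le|t_i(v)-t_i(v')|$ for all $i,v,v'$, then $\E\sup_v\{B(v)+\sum_i\epsilon_is_i(v)\}\le\E\sup_v\{B(v)+\sum_i\epsilon_it_i(v)\}$ for any function $B$. This proves \eqref{eq:swap}.

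Apply \eqref{eq:swap} with $\eta=\gamma/2$ conditionally on $\beta=\nu_n$. Then apply it with the two variables exchanged, to replace $\nu_n$ by $\nu$. Using \eqref{eq:trunc},
\[
\E\,\Xi\le\Gamma(\mu,\nu;1-\gamma,1-\gamma)+\frac{CN}{\gamma n}.
\]
By Lemma~\ref{lem:gap}, the first term on the right is at most $2\Q(p-q)$. Hence $\E\,\Xi\lesssim\lambda N/n$. With \eqref{eq:deltaXi} this proves the first assertion. When $\tau=1/2$, the second follows by Markov's inequality.

\emph{Step 3: deviations when $n\ge\kappa^A$.} Proposition~\ref{prop:count}, whose proof does not use the present lemma, gives $N\lesssim(\lambda\Lambda)^{(d+1)/2}$. So $\E\,\Xi\le\gamma\tau/8$ if $A$ is large.

Replacing $X_i$ by $X_i'$ changes $\Xi$ by at most $10(r_1(X_i)+r_1(X_i'))/n$, and the analogous bound holds for $Y_j$. Expanding the cube and using $\nu(q(x,\cdot))\le1$ and $q\le n^2$,
\[
\E\,r_1(X_1)^3\le1+3\Q(q^2)/n+\Q(q^3)/n^2\lesssim N .
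\]
The same holds for $r_2(Y_1)$. Thus the $2n$ Doob martingale differences $d_l$ of $\Xi$ satisfy $\|d_l\|_3\lesssim N^{1/3}/n$. Burkholder's inequality \cite{Bur73} and Minkowski's inequality give $\|\sum_ld_l\|_3^2\lesssim\sum_l\|d_l\|_3^2$, so $\E|\Xi-\E\,\Xi|^3\lesssim Nn^{-3/2}$. By \eqref{eq:deltaXi},
\[
\PP(\cE_0\cap\{\delta>\tau\})\le\PP(\Xi-\E\,\Xi>\gamma\tau/8)\lesssim(\gamma\tau)^{-3}Nn^{-3/2}\asymp\lambda^3N/n.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:route}}

\begin{proof}
On $\cG_1\times\cG_2$ we have $|y|\le4\sqrt\Lambda$, and $|\nabla_y\log p|\lesssim\lambda\sqrt\Lambda$ by Lemma~\ref{lem:point}. The set $\cG_2$ is convex and contains $0$, and $\sup_{\cG_2}p(x,\cdot)\ge1/2$ for $x\in\cG_1$. Therefore, on $\cG_1\times\cG_2$ and for $0\le s\le1$,
\begin{equation}\label{eq:osc}
|\log p(x,(1-s)y)-\log p(x,y)|\lesssim s\lambda\Lambda,\qquad p(x,y)\ge e^{-C\lambda\Lambda}.
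\end{equation}
On $\cE_0$ all sample pairs lie in $\cG_1\times\cG_2$. If $n<\kappa^A$, then $\Lambda\le A\log\kappa$ and we may take $G_{ij}=1/n$ and $k_i=1$. Assume from now on that $n\ge\kappa^A$.

\emph{Step 1: contracted kernels.} Let $B=20(d+5)$ and $k_*=\lfloor\Lambda/(2B)\rfloor$. For $1\le k\le k_*$ put $s_k=Bk/\Lambda\le1/2$ and $S_ky=(1-s_k)y$. The image of $\nu$ under $S_k$ has a density $h_k$ with respect to $\nu$, and
\[
h_k(S_ky)\le2^de^{-s_kV(y)}\le2^de^{-s_kV(S_ky)},
\]
because $V(S_ky)\le(1-s_k)V(y)$. In particular $h_k\le2^d$, and
\begin{equation}\label{eq:hk}
h_k(S_ky)\le32^{-k}\quad\text{and}\quad h_k(y)\le32^{-k}\qquad\text{whenever }V(y)>\Lambda/20 .
\end{equation}
Write $q=q^\flat+q^\sharp$ with $q^\flat=q\,\one\{V(y)\le\Lambda/20\}$. For large $A$, Lemma~\ref{lem:point} gives $q^\flat\le C(\kappa\sqrt\Lambda)^dn^{1/10}\le2^{-d}n^{1/8}$. Define
\[
t_k(x,y)=q(x,S_k^{-1}y)\,h_k(y),
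\]
and split $t_k=t_k^\flat+t_k^\sharp$ according to the splitting of $q$. These kernels have the following properties.
\begin{enumerate}
\item[(i)] $t_k\le e^{Ck\lambda}p$.
\item[(ii)] $\nu(t_k(x,\cdot))\le1$ for all $x$, and $1-\Q(t_k)\lesssim N/n^2$.
\item[(iii)] $t_k^\flat\le n^{1/8}$.
\item[(iv)] $\mu(t_k^\sharp(\cdot,y))\le32^{-k}$ for all $y$, and $\Q((t_k^\sharp)^2)\le32^{-k}N$.
\end{enumerate}
Property (i) follows from \eqref{eq:osc}, and (iii) from the bound on $q^\flat$. For (ii), use $\nu(t_k(x,\cdot))=\nu(q(x,\cdot))$ and \eqref{eq:trunc}. For (iv), use \eqref{eq:hk} and the identity $\Q((t_k^\sharp)^2)=\int q^\sharp(x,y)^2h_k(S_ky)\,d\Q$.

For the exchanged statement we use instead
\[
t_k(x,y)=q(x,S_ky)\,\one_{\cG_2}(y).
\]
This kernel satisfies (i)--(iv) with the two variables exchanged. Indeed, (i) and (iii) hold as before. For (ii), we have $\mu(t_k(\cdot,y))\le1$ and $1-\Q(t_k)\le\nu[\cG_2^c]+\Q((p-q)h_k)$. For (iv), we have $\nu(t_k^\sharp(x,\cdot))\le\nu(q^\sharp(x,\cdot)h_k)$ and $\Q((t_k^\sharp)^2)\le\Q((q^\sharp)^2h_k)$, and \eqref{eq:hk} applies. The rest of the proof uses only (i)--(iv) and \eqref{eq:osc}, so we give it for rows.

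\emph{Step 2: the matrix.} Call column $j$ \emph{overloaded at level $k$} if $\mu_n(t_k^\sharp(\cdot,Y_j))>2^{-k-3}$. Let
\[
g^k_{ij}=t_k^\flat(X_i,Y_j)+t_k^\sharp(X_i,Y_j)\,\one\{j\text{ is not overloaded at level }k\}.
\]
Row $i$ \emph{succeeds at level $k$} if $\sum_jg_{ij}^k\ge n/2$. Let $k_i$ be the first level at which it succeeds, and set $G_{ij}=g_{ij}^{k_i}/\sum_lg_{il}^{k_i}$. If there is no such level, set $k_i=k_*+1$ and $G_{ij}=1/n$.

The upper bound on $G_{ij}$ follows from (i) in the first case, and from \eqref{eq:osc} and $\Lambda\le2B(k_*+1)$ in the second. If $|I|\le\tau n$, then by (iii), for large $A$,
\[
\sum_{i\in I}G_{ij}\le2\tau n^{1/8}+2\sum_{k\ge1}2^{-k-3}=2n^{-1/24}+\tfrac14\le\tfrac12 .
\]

\emph{Step 3: the levels.} If row $1$ fails at level $k$, then at least one of the following four events occurs.

The first is that $\nu(t_k(X_1,\cdot))<11/12$. By (ii) and Markov's inequality, it has probability $\lesssim N/n^2$.

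The second is that $(\nu-\nu_n)(t_k^\flat(X_1,\cdot))>1/12$. By (iii) and Hoeffding's inequality, it has probability at most $\exp(-n^{3/4}/72)\lesssim n^{-2}$.

The third is that $(\nu-\nu_n)(t_k^\sharp(X_1,\cdot))>1/12$. By (iv) and Chebyshev's inequality, it has probability $\lesssim32^{-k}N/n$.

The fourth is that $\frac1n\sum_jt_k^\sharp(X_1,Y_j)\one\{j\text{ is overloaded}\}>1/4$. Put $Z=\mu_n(t_k^\sharp(\cdot,Y_1))$ and $\bar Z=\E[Z\mid Y_1]$. By exchangeability, the sum in question has mean $\E[Z\one\{Z>2^{-k-3}\}]$. By (iv) we have $\bar Z\le2^{-k-4}$, so $Z\one\{Z>2^{-k-3}\}\le2^{k+5}(Z-\bar Z)^2$. Also $\E(Z-\bar Z)^2\le32^{-k}N/n$. This event therefore has probability $\lesssim16^{-k}N/n$.

Summing over the levels,
\[
\E[k_1-1]\le\sum_{k=1}^{k_*}\PP(\text{row $1$ fails at level }k)\lesssim\frac Nn+\frac{k_*N}{n^2}\lesssim\frac Nn.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:entropy}}

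\begin{proof}
Work on $\cE$. Put $\alpha=\mu_n((a-1)_+)$ and $\beta=\nu_n((b-1)_+)$. With $G$ and $k_i$ from Lemma~\ref{lem:route}, let $L_i=Ck_i\lambda\log\kappa$ and $\Theta=\frac1n\sum_i(k_i-1)$. By Jensen's inequality,
\[
1=\sum_jP_{ij}\ge e^{a_i-L_i}\sum_jG_{ij}e^{-b_j}\ge\exp\Big(a_i-L_i-\sum_jG_{ij}b_j\Big).
\]
Thus $a_i-1\le L_i+\sum_jG_{ij}(b_j-1)_+$. The set $I=\{i:a_i>1\}$ has at most $n\delta\le\tau n$ elements. Summing over it gives
\[
\alpha\le C\lambda(\log\kappa)(\delta+\Theta)+\beta/2 .
\]
In the other direction,
\[
r_2(Y_j)=\sum_iP_{ij}e^{b_j-a_i}\ge\exp\Big(b_j-\sum_iP_{ij}a_i\Big),
\]
so $b_j-1\le|r_2(Y_j)-1|+\sum_iP_{ij}(a_i-1)_+$. Summing over $\{j:b_j>1\}$ gives $\beta\le\delta+\delta_0+\alpha$. Hence $\alpha+\beta\lesssim\lambda(\log\kappa)(\delta+\Theta)+\delta_0$.

Exchanging rows and columns replaces $(a,b)$ by $(-b,-a)$, and $\Theta$ by its analogue $\Theta'$. Adding the two bounds,
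\begin{equation}\label{eq:tails}
\mu_n((|a|-1)_+)+\nu_n((|b|-1)_+)\lesssim\lambda(\log\kappa)(\delta+\Theta+\Theta')+\delta_0 .
\end{equation}

Now $\Delta=\Q_n(p\,h(a-b))$ with $h(t)=te^t-e^t+1$. If $|a_i|,|b_j|\le1$, then $h(a_i-b_j)\lesssim\bar a_i^2+\bar b_j^2$. Otherwise $\bar a_i^2+\bar b_j^2\ge1$ and $h(a_i-b_j)\le1+(|a_i|+|b_j|)e^{a_i-b_j}$. In both cases
\[
p\,h(a-b)\lesssim(\bar a^2+\bar b^2)(p+p_n)+\big((|a|-1)_++(|b|-1)_+\big)p_n .
\]
We have $\Q_n((\bar a^2+\bar b^2)p)=\mu_n(\bar a^2r_1)+\nu_n(\bar b^2r_2)\lesssim\delta+\delta_0$. The terms containing $p_n$ are evaluated by the marginal constraints. So $\Delta$ is bounded by a constant times the right side of \eqref{eq:tails}. Take expectations and use Lemmas~\ref{lem:bulk} and \ref{lem:route} and \eqref{eq:trunc}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reduce}}

\begin{proof}
Write $\Delta=\frac1n\sum_i\Delta_i$, where $\Delta_i\ge0$ is the average of the integrand over row $i$. Fix $i$, and put $z_j=Y_j-T(X_i)$ and
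\[
e_i=\sum_jP_{ij}z_j,\qquad\xi_i=\frac1n\sum_jq(X_i,Y_j)z_j,\qquad m_i=\frac1n\sum_j(qw)(X_i,Y_j).
\]
By \eqref{eq:risk}, the risk is $\E\frac1n\sum_i|e_i|^2$. By \eqref{eq:slc}, $m_*=\sup_x\pi^x(w(x,\cdot))\lesssim1$.

On $\cE_0$, the inequality $tf\le(t\log t-t+1)+(e^f-1)$ gives, for all real $f_j$,
\[
\sum_jP_{ij}f_j\le\Delta_i+\frac1n\sum_jq(X_i,Y_j)(e^{f_j}-1).
\]
First take $f_j=|z_j|^2/100$ and use Jensen's inequality. Then take $f_j=\ip\theta{z_j}$ with $|\theta|\le1$, for which $e^{f_j}-1\le f_j+C|\theta|^2w(X_i,Y_j)$. We obtain
\[
|e_i|^2\le100(\Delta_i+m_i),\qquad\ip\theta{e_i-\xi_i}\le\Delta_i+C|\theta|^2m_i .
\]
If $\Delta_i\le1$ and $m_i\le m_*+1$, optimizing the second inequality gives $|e_i-\xi_i|^2\lesssim\Delta_i$. Otherwise $\Delta_i+(m_i-m_*)_+^2\ge1$, and we use the first. In both cases
\[
|e_i|^2\lesssim\Delta_i+|\xi_i|^2+(m_i-m_*)_+^2 .
\]
Since $\E[m_i\mid X_i]\le m_*$, we have $\E(m_i-m_*)_+^2\le\Q(q^2w^2)/n\le N/n$. The expected conditional variance of $\xi_i$ is likewise $\lesssim N/n$. Its conditional mean given $X_i=x$ is $-\int(p-q)(x,y)(y-T(x))\,d\nu(y)$. By Cauchy--Schwarz and \eqref{eq:slc}, this has squared norm $\lesssim\nu((p-q)(x,\cdot))$. Hence $\E|\xi_i|^2\lesssim N/n$ by \eqref{eq:trunc}. With Lemma~\ref{lem:entropy}, the event $\cE$ contributes $\lesssim\lambda^3(\log\kappa)N/n$ to the risk.

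On $\cE^c$ we use that $P$ is doubly stochastic, so that $\frac1n\sum_i|e_i|^2\le S:=2\nu_n(|y|^2)+2\mu_n(|T|^2)$. Since $\mu(|T|^4)\le\nu(|y|^4)\lesssim1$, we have $\E S\lesssim1$ and $\Var S\lesssim1/n$. By Lemma~\ref{lem:bulk} and \eqref{eq:trunc},
\[
\E[S\one_{\cE^c}]\le(\E S+1)\PP(\cE^c)+\Var S\lesssim\lambda^3N/n.\qedhere
\]
\end{proof}

\section{Proofs From Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:envelope}}

We use the standard envelope for log-concave densities (see \cite{KS16}). There is $C_0=C_0(d)$ such that every upper semicontinuous log-concave density $f$ with mean $\bar y$ and covariance $\Sigma$ satisfies
\begin{equation}\label{eq:KS}
f(y)\le C_0(\det\Sigma)^{-1/2}\exp\big(-|\Sigma^{-1/2}(y-\bar y)|/C_0\big).
\end{equation}
Together with $\int f=1$, this implies $\|f\|_\infty\asymp(\det\Sigma)^{-1/2}$.

\begin{proof}
The statement is invariant under affine changes of $y$. By John's theorem we may assume $B(0,1)\subset K\subset B(0,d)$. For $x,x'\in\mathcal B$, the function $\ip{x-x'}{\cdot}$ oscillates by at most $2L$ on $K$. So $\mathcal B$ has diameter at most $L$.

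Fix $x\in\mathcal B$, and let $y_*,\bar y,\Sigma$ be a mode, the mean and the covariance of $f_x$. By log-concavity, $f_x\ge\|f_x\|_\infty/e$ on $(1-1/L)y_*+K/L$. This set contains a ball of radius $1/L$. By \eqref{eq:KS} it lies in the ellipsoid $|\Sigma^{-1/2}(y-\bar y)|\le C$. Thus all eigenvalues of $\Sigma$ are $\gtrsim L^{-2}$.

Let $E_x=\{\xi:|\Sigma^{1/2}\xi|\le1/(2C_0)\}$. Then $|E_x|\asymp\|f_x\|_\infty$, and all the sets $x+E_x$ with $x\in\mathcal B$ lie in one ball $\mathcal B'$ of radius $CL$. For $\xi\in E_x$, \eqref{eq:KS} gives $\int e^{\ip\xi{z-\bar y}}f_x(z)dz\lesssim1$, so $f_{x+\xi}(y)\gtrsim e^{\ip\xi{y-\bar y}}f_x(y)$. As $E_x$ is symmetric,
\[
\int_{\mathcal B'}f_{x'}(y)\,dx'\ge\int_{E_x}f_{x+\xi}(y)\,d\xi\gtrsim|E_x|f_x(y)\asymp\|f_x\|_\infty f_x(y).
\]
The left side does not depend on $x$, and its integral in $y$ is $|\mathcal B'|\lesssim L^d$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:three}}

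\begin{proof}[Proof of \eqref{eq:far}]
On the region of integration, Lemma~\ref{lem:point} gives $|\nabla\psi(y)|\lesssim|x|$ and $p\lesssim(\kappa+|x|)^de^{2t}$. In particular $U\lesssim|x|^2w$. Also $\pi^x(w(x,\cdot)^3)\lesssim1$ by \eqref{eq:slc}. The integral is therefore at most a constant times
\[
e^{2t}\int_{|x|>R_t}(\kappa+|x|)^{d+2}d\mu\lesssim\kappa^{d+2}e^{2t-R_t^2/(2\kappa^2)}\le e^{-t},
\]
since $R_t^2/(2\kappa^2)=(d+5)t\log\kappa\ge3t+(d+2)\log\kappa$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:volume}]
Let $\rho_x$ be the Lebesgue density of $\pi^x$, so that $dM=w^2\rho_x(y)\,d\pi_y(x)\,dy$. Let $\beta=\pi^x[K_t]$ and $f_x=\rho_x\one_{K_t}/\beta$. The density $f_x$ is $1$-strongly log-concave; call its mode $y_*$ and its mean $\bar y$. Jensen's inequality and \eqref{eq:slc} for $\rho_x$ give $e^{|\bar y-T(x)|^2/8}\lesssim1/\beta$. Hence
\[
w(x,y)^6\le\exp\Big(\tfrac14|y-y_*|^2+\tfrac14|y_*-\bar y|^2+\tfrac14|\bar y-T(x)|^2\Big)\lesssim\beta^{-2}e^{|y-y_*|^2/4}.
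\]
By \eqref{eq:slc} for $f_x$, it follows that $\rho_x(y)^2w(x,y)^6\lesssim\|f_x\|_\infty f_x(y)$ on $K_t$.

For $|x|\le R_t$, Lemma~\ref{lem:point} shows that $\log f_x$ oscillates by at most $C\lambda t$ on $K_t$. Apply Lemma~\ref{lem:envelope} with $\Psi=\psi+V$. The function $\bar\rho(y)=\sup_{|x|\le R_t}\rho_x(y)w(x,y)^3$ then satisfies $\int_{K_t}\bar\rho^2\lesssim(\lambda t)^d/|K_t|$. Finally,
\[
\int_{D_t}Fw\,dM\le\int_{K_t}\bar\rho(y)\,\pi_y(F(\cdot,y))\,dy,
\]
and Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{eq:dilate}]
Let $g=(e^{-V}-e^{-t})_+$, which is bounded and has compact support. Since $V((1-s)y)\le(1-s)V(y)$,
\[
g((1-s)y)\ge g(y)+sV(y)e^{-V(y)}\one\{V(y)<t\}.
\]
For a smooth $h>0$ we have $\int h(y)g((1-s)y)\,dy=(1-s)^{-d}\int h(y/(1-s))g(y)\,dy$. Subtract $\int hg$, divide by $s$ and let $s\downarrow0$. This gives
\[
\int_{V<t}Vhe^{-V}dy\le\int\big(d\cdot h+\ip y{\nabla h}\big)g\,dy\le\int_{V<t}\big(d+|\ip y{\nabla\log h}|\big)he^{-V}dy .
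\]
Take $h=p(x,\cdot)^2w(x,\cdot)^2$, for which $\nabla\log h=2(x-\nabla\psi(y))+(y-T(x))/25$. Then integrate over $|x|\le R_t$ with respect to $\mu$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:count}}

\begin{proof}
On $D_t$, the integrand on the right of \eqref{eq:dilate} is $\lesssim Fw$, where $F=\sqrt t+|\ip y{x-\nabla\psi(y)}|$. Moreover $\pi_y(F(\cdot,y))^2\le2t+2\ip y{\nabla^2\psi(y)y}$.

Let $\varrho(\omega)\le\sqrt{2t}$ be the radial function of $K_t$. Using polar coordinates, convexity of $\psi$ and Lemma~\ref{lem:point},
\begin{align*}
\int_{K_t}\ip y{\nabla^2\psi(y)y}\,dy&=\int_{S^{d-1}}\int_0^{\varrho(\omega)}s^{d+1}\,\partial_s^2\psi(s\omega)\,ds\,d\omega\\
&\le2\sup_{K_t}|\nabla\psi|\int_{S^{d-1}}\varrho(\omega)^{d+1}d\omega\lesssim\lambda t\,|K_t| .
\end{align*}
By \eqref{eq:volume} and \eqref{eq:dilate}, $\int_{D_t}V\,dM\lesssim(\lambda t)^{(d+1)/2}$. With \eqref{eq:far} this gives
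\[
M[t/2\le V<t]\lesssim\lambda^{(d+1)/2}t^{(d-1)/2}.
\]
Sum over dyadic values of $t$, and add the bound $M[V<1]\lesssim\lambda^{d/2}$ from \eqref{eq:far} and \eqref{eq:volume}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}

\begin{proof}
Since $\varphi$ is convex, every $\pi_y$ is $\kappa^{-2}$-strongly log-concave, and its mean is $\nabla\psi(y)$. For $l\in\{1,d+1\}$ we have $U^l\lesssim(1+|x-\nabla\psi(y)|)^{2l}w$. So \eqref{eq:volume} and a rescaled form of \eqref{eq:slc} give
\begin{equation}\label{eq:moments}
\int_{D_t}U^l\,dM\lesssim(\lambda t)^{d/2}\kappa^{2l}.
\end{equation}
As $|y|^2\le2V$, the integrand on the right of \eqref{eq:dilate} is at most
\[
V/4+C_1U\le V/2+C_1U\one\{V<4C_1U\}
\]
for some $C_1=C_1(d)$. Since $M[D_t]<\infty$, the term $V/2$ can be absorbed into the left side. Letting $t\to\infty$,
\[
\int V\,dM\lesssim\int U\one\{V<4C_1U\}\,dM .
\]
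Split the last integral into the regions $\{V<1\}$, indexed by $t=1$, and $\{t/2\le V<t\}$ for $t=2,4,\dots$. On each region the integrand is $\lesssim\min\{U,U^{d+1}/t^d\}$. By \eqref{eq:far} and \eqref{eq:moments},
\[
\int V\,dM\lesssim\sum_{t=1,2,4,\dots}\Big(e^{-t}+(\lambda t)^{d/2}\kappa^2\min\{1,(\kappa^2/t)^d\}\Big)\lesssim\lambda^{d/2}\kappa^{d+2}.
\]
The total mass of $M$ is at most $M[V<\kappa^2]+\kappa^{-2}\int V\,dM$. The first term is $\lesssim(\lambda\kappa^2)^{d/2}$ by \eqref{eq:far} and \eqref{eq:volume}, and the result follows.
\end{proof}

\section{Proofs From Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
After normalization, $\nu=\mathcal N(0,I)$ and the constraint on the source is $\mu(e^{|x|^2/\kappa^2})\le2$. Put $\beta=\kappa/(6\sqrt d)$ and $R=\sqrt{\log n}$. We will choose large constants $L$, $D$ and $\kappa_0$, in this order, each depending only on $d$. Since $n\ge\kappa^d$, both $\beta$ and $R$ are as large as we wish when $\kappa_0$ is large.

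\emph{Step 1: the construction.} Choose unit vectors $\omega_1,\dots,\omega_J$ with $R|\omega_j-\omega_{j'}|\ge D$ for $j\ne j'$ and $J\asymp(R/D)^{d-1}$. Complete each $\omega_j$ to an orthonormal basis $\omega_j,e_{j,2},\dots,e_{j,d}$, and define coordinates
\[
z^j(y)=\big(R(\ip{\omega_j}y-R),\ \ip{e_{j,2}}y,\dots,\ip{e_{j,d}}y\big).
\]
Write $z=(z',z_d)$ with $z'\in\R^{d-1}$. Under $\nu$, the vector $z^j$ has density
\begin{equation}\label{eq:zdens}
m_0\exp\Big(-z_1-\frac{z_1^2}{2R^2}-\frac12\sum_{i\ge2}z_i^2\Big),\qquad m_0=\frac{e^{-R^2/2}}{(2\pi)^{d/2}R}.
\end{equation}
Let $\cU=\beta^{-1/2}\mathbb Z^{d-1}\cap[2,3]^{d-1}$. Let $\cU_0$ consist of the points of $\cU$ whose $2(d-1)$ lattice neighbors all lie in $\cU$. Both sets have $\asymp\beta^{(d-1)/2}$ elements. For $u\in\cU$ define
\[
\ell_u(z')=\beta\big(\ip u{z'}-|u|^2/2\big),\qquad h_{j,u,\pm}(y)=\exp\big(\ell_u(z')\pm z_d\big)\quad\text{with }z=z^j(y).
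\]
Add an index $0$ with $h_0=1$. Each $h_\alpha(y)$ is a constant multiple of $e^{\ip{x_\alpha}y}$ for some point $x_\alpha$, with $x_0=0$ and $|x_\alpha|\le3\sqrt d\,\beta R=\kappa R/2$. The direction of $x_{j,u,\pm}$ is within $C/R$ of $\omega_j$, so the points $x_\alpha$ are distinct when $D$ is large.

Let $\mathcal A=\{(j,u,+):j\le J,\ u\in\cU_0\}$, and let $\eta\in(0,1]$ be chosen later. For $\theta\in[0,1]^{\mathcal A}$, extended by zero to the other indices, put
\[
P_\alpha^\theta(y)=\frac{(1+\eta\theta_\alpha)h_\alpha(y)}{\sum_{\alpha'}(1+\eta\theta_{\alpha'})h_{\alpha'}(y)},\qquad
\pi_\theta=\sum_\alpha\delta_{x_\alpha}\otimes(P_\alpha^\theta\,\nu),\qquad
\mu_\theta=\sum_\alpha\nu(P_\alpha^\theta)\,\delta_{x_\alpha}.
\]
Then $\pi_\theta$ couples $\mu_\theta$ and $\nu$, and its density has the form \eqref{eq:gibbs}. It is therefore the EOT coupling, and the EOT map satisfies $T_\theta(x_\alpha)=\nu(yP_\alpha^\theta)/\nu(P_\alpha^\theta)$.

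\emph{Step 2: the sources are admissible.} Let $H_j=\sum_{u,\pm}h_{j,u,\pm}$. The atoms with index $j$ have total mass at most $\nu(\min\{1,2H_j\})$. In the coordinates $z=z^j$,
\[
\min\{1,2H_j\}\le\min\{1,(2H_j)^{1/\beta}\}\lesssim\min\{1,e^{2z_1}\}\exp\Big(3\sum_{i\ge2}|z_i|\Big).
\]
By \eqref{eq:zdens}, this mass is $\lesssim m_0$. So for large $R$,
\[
\mu_\theta(e^{|x|^2/\kappa^2})\le1+CJm_0e^{R^2/4}\le1+C'R^{d-2}e^{-R^2/4}\le2 .
\]

\emph{Step 3: an isolated cluster.} Fix $\alpha=(j,u,+)\in\mathcal A$, use the coordinates $z=z^j$, and let $m=m_0\beta^{-(d-1)/2}$. For a function $0<P\le1$ define
\[
\mathcal C(P)=\frac{\nu(z_dP^2)}{\nu(P)}-\frac{\nu(z_dP)\,\nu(P^2)}{\nu(P)^2}.
\]
Since $\partial_{\theta_\alpha}P_\alpha^\theta=\frac\eta{1+\eta\theta_\alpha}P_\alpha^\theta(1-P_\alpha^\theta)$, we have
\begin{equation}\label{eq:deriv}
\partial_{\theta_\alpha}\ip{e_{j,d}}{T_\theta(x_\alpha)}=-\frac\eta{1+\eta\theta_\alpha}\,\mathcal C(P_\alpha^\theta).
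\end{equation}
We first evaluate $\mathcal C$ at
\[
P^*=\frac{h_\alpha}{H_j}=F(z')\,g(z_d),\qquad F=\frac{e^{\ell_u}}{\sum_{u'\in\cU}e^{\ell_{u'}}},\qquad g(t)=\frac{e^t}{2\cosh t}.
\]
Write $z'=u+\beta^{-1/2}\zeta$. If $u'=u+\beta^{-1/2}k$, then $\ell_{u'}-\ell_u=\ip k\zeta-|k|^2/2$. So $F\gtrsim1$ for $|\zeta|\le1$. Since $u\in\cU_0$, we also have $F\le e^{1/2-|\zeta|_\infty}$ everywhere. By \eqref{eq:zdens}, for $\beta\ge4$,
\begin{equation}\label{eq:tight}
F\,d\nu\lesssim m\,e^{-|\zeta|_\infty/2-z_d^2/2}\,d\zeta\,dz_d,\qquad\nu(P^*)\asymp\nu(F)\asymp\nu(F^2)\asymp m .
\end{equation}
The variables $z'$ and $z_d$ are independent. Hence $\mathcal C(P^*)$ equals $\nu(F^2)/\nu(F)$ times the covariance of $t$ and $g(t)$ under the law $2g(t)\,\mathcal N(0,1)(dt)$. That covariance is a positive numerical constant, because $g$ is strictly increasing. Thus $\mathcal C(P^*)\gtrsim1$.

\emph{Step 4: the other clusters are negligible.} Let $\chi=H_j/(1+\sum_{j'}H_{j'})$. The ratio $P_\alpha^\theta/(\chi P^*)$ lies between $1/(1+\eta)$ and $1+\eta$, so
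\[
|P_\alpha^\theta-P^*|\le(\eta+1-\chi)P^* .
\]
Consider the region $|\zeta|\le L$, $|z_d|\le L$, and suppose $\beta\ge L^2$. There $z'\in[1,4]^{d-1}$, and
\[
H_j\ge e^{\ell_u(z')}=e^{(\beta|z'|^2-|\zeta|^2)/2}\ge e^{(\beta-L^2)/2}.
\]
Also $y=(R+z_1/R)\omega_j+y^\perp$, with $y^\perp\perp\omega_j$ and $|y^\perp|\le C+L$. For $j'\ne j$ put $r_{j'}=R|\omega_j-\omega_{j'}|\ge D$. Then
\[
z_1^{j'}(y)\le-r_{j'}^2/2+(C+L)r_{j'}+4,\qquad|z_i^{j'}(y)|\le r_{j'}+C+L\quad(i\ge2).
\]
If $D$ is large in terms of $L$ and $d$, it follows that $h_{j',u',\pm}\le e^{-\beta r_{j'}^2/2}$ for all $u'$, and hence $H_{j'}\lesssim e^{-r_{j'}^2/4}$. The points $R\omega_{j'}$ are $1$-separated, so $\sum_{j'\ne j}H_{j'}\lesssim1$. Therefore $1-\chi\lesssim e^{-(\beta-L^2)/2}$ in this region.

Outside the region we use \eqref{eq:tight}. For $i\in\{0,1\}$ and $l\in\{1,2\}$ we obtain
\[
\big|\nu\big(z_d^i(P_\alpha^\theta)^l\big)-\nu\big(z_d^i(P^*)^l\big)\big|\lesssim m\big(\eta+e^{-(\beta-L^2)/2}+e^{-L/C}\big),
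\]
where the superscripts $i,l$ are powers and the constants do not depend on $L$ or $D$. Choose $L$ large, then $D$, then $\kappa_0$. By Step 3 there is $\eta_0=\eta_0(d)>0$ such that for $\eta\le\eta_0$,
\begin{equation}\label{eq:robust}
\mu_\theta[\{x_\alpha\}]\asymp m\quad\text{and}\quad\mathcal C(P_\alpha^\theta)\gtrsim1\qquad\text{for all }\alpha\in\mathcal A,\ \theta\in[0,1]^{\mathcal A}.
\end{equation}

\emph{Step 5: testing.} We finish with Assouad's argument \cite{Tsy09}. Let $\theta,\theta'\in\{0,1\}^{\mathcal A}$ differ only at $\alpha$, with $\theta_\alpha=0$. By \eqref{eq:deriv} and \eqref{eq:robust}, $|T_\theta(x_\alpha)-T_{\theta'}(x_\alpha)|\gtrsim\eta$. Moreover
\[
\frac{d\pi_{\theta'}}{d\pi_\theta}(x,y)=\frac{1+\eta\one\{x=x_\alpha\}}{1+\eta P_\alpha^\theta(y)},
\]
so that
\[
\chi^2(\mu_{\theta'}\|\mu_\theta)\le\chi^2(\pi_{\theta'}\|\pi_\theta)\le\eta^2\,\nu\big(P_\alpha^\theta(1-P_\alpha^\theta)\big)\lesssim\eta^2m .
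\]
Take $\eta^2=1/(C_2nm)$ with $C_2=C_2(d)$ large. Since $n\ge\kappa^d$, we have $nm\gtrsim n^{1/(2d)}/R$, so $\eta\le\eta_0$ for large $\kappa_0$. The laws of the data under $\theta$ and $\theta'$ are then within $1/2$ in total variation. For any estimator $\tilde T$, this implies
\[
\E_\theta|\tilde T(x_\alpha)-T_\theta(x_\alpha)|^2+\E_{\theta'}|\tilde T(x_\alpha)-T_{\theta'}(x_\alpha)|^2\gtrsim\eta^2 .
\]
Average over $\theta\in\{0,1\}^{\mathcal A}$, sum over $\alpha$, and use \eqref{eq:robust}. We get
\[
\max_\theta\E_\theta\|\tilde T-T_\theta\|_{L^2(\mu_\theta)}^2\gtrsim(\#\mathcal A)\,m\eta^2\asymp\frac{R^{d-1}\beta^{(d-1)/2}}n\asymp\frac{(\kappa\log n)^{(d-1)/2}}n .
\]
Undoing the normalization gives the factor $1/c$.
\end{proof}

\end{document}
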